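# HETEROGENEOUS MULTISCALE NETWORKS WITH UNKNOWN TIME STAMPS AND HIDDEN NEURONS: CAUSAL EFFECTS AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

Directed graphs between spike trains and brain rhythms are usually obtained by predicting each variable from the past of the others. Their arrows need not be causal, because a wavelet coefficient has no definite date and most neurons are not recorded. We study the heterogeneous multiscale autoregressive model (HM-MVAR) when dates are known only up to a bounded error, any number of neurons is hidden, and all variables receive dependent, non-stationary, sub-Gaussian external inputs. We assume Gaussian innovations, bounded incoming weights, known bounded masks (the nonlinearities through which rhythms act) and exact observation of all wavelet coefficients.

For saturating masks, the causal effect of a rhythm on a neuron or on another rhythm can be estimated from $N$ blocks of data at rate $N^{-1/2+o(1)}$. For piecewise linear masks, the minimax rate is exactly $(\log N)^{3/4}/\sqrt N$. Arrows leaving a neuron are much harder. The weight of a neuron on a rhythm has minimax rate $(\log N)^{-1/2}$ when spiking probabilities stay away from 0 and 1, the outgoing weights of the neuron are bounded and no other rhythm relays it. The weight of a neuron on another neuron is not identifiable. The fast rate returns for the effects of a sparsely firing neuron that a coefficient drives through a kink, by a direct arrow only.

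*MSC2020 subject classifications:* Primary 62M10, 62D20; secondary 62C20, 62P10.

*Keywords and phrases:* Causal inference, Hawkes process, Hidden confounding, Instrumental variable, Minimax rate, Wavelet.

## 1. Introduction.

When a neuron fires in step with a rhythm of the local field potential (LFP), there are three possible explanations. The rhythm may drive the neuron, the neuron may contribute to the rhythm, or something else may drive both. Telling them apart is a main purpose of joint recordings.

Spaziani, Girardeau, Bethus and Reynaud-Bouret [22] introduced the HM-MVAR model to draw such arrows. It couples discrete Hawkes processes with an autoregression on the wavelet coefficients of the LFP, and its graph is estimated by a Lasso regression on the past. Two obstacles separate this graph from a causal one.

The first is specific to multiscale data. A coefficient summarizes a whole interval, so it has to be given a conventional date, or time stamp. In [22] this is the left end of the interval. A spike fired inside the interval can then only appear as an effect of the coefficient, even when it is a cause. The second obstacle is that unrecorded neurons and changing brain states act on everything that is recorded, which biases inferred connections [6].

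For spike trains alone, oracle inequalities hold under partial observation [18], but they concern prediction. Excitations in partially observed non-stationary Hawkes networks can be detected from the fine timing of events [16]. For continuous signals, filtering and resampling are known to distort Granger graphs [1, 2], and band-specific transfer entropies have been designed to limit these distortions [19, 20]. They remain predictive notions.

Other methods orient arrows without using time. Nonlinear additive noise models do so when no common cause is hidden [3, 10]. Their extension [15] to hidden variables leaves confounded pairs unoriented. Linear models with hidden variables rely on independent non-Gaussian sources [11].

We know of no result that orients and estimates the interactions of a spike–rhythm network when both obstacles are present. Under the assumptions of Section 2, we prove the following.

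- **Rhythm to neuron or rhythm.** The effect, direct or relayed by neurons, can be estimated at an almost parametric rate for all saturating masks. For piecewise linear masks, which include the bounded masks of [22], the minimax rate is $(\log N)^{3/4}/\sqrt N$. The estimator solves one linear system. It needs no stationarity, mixing or eigenvalue assumption, and its error bound does not depend on the number of hidden neurons.
- **Neuron to rhythm.** If the outgoing weights of the neuron are bounded, the weight is identifiable. Its minimax rate is $(\log N)^{-1/2}$ when no other rhythm relays the spike.
- **Neuron to neuron.** The weight is not identifiable in general.
- **Locked neurons.** If a sparsely firing neuron is driven through a kink by a coefficient that reaches it by no other path, its effects on neurons and on rhythms can be estimated at the fast rate.

The fast rates come from one observation. Because a coefficient contains its own Gaussian innovation, a rapidly oscillating function of its value is almost uncorrelated with every variable that the coefficient does not cause. It remains correlated with the variables that the coefficient does cause through a kink.

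Several ideas are borrowed from econometrics. Reading an effect at a kink is the regression kink design [4]. Using the noise of a running variable as a randomization device is due to Eckles, Ignatiadis, Wager and Wu [8], whose work is the closest to Section 3. Both consider independent samples and one treatment known to precede the outcome. A related use of the spiking threshold appears in [12]. Section 4.1 is a form of identification at infinity [5, 7], and similar logarithmic rates arise with missing data [14]. Section 4.2 is a form of identification through heteroskedasticity [13, 21]. Our contribution is the treatment of a whole dependent network in unknown order, together with matching lower bounds.

Section 2 defines the model. Sections 3 and 4 treat arrows leaving a rhythm and a neuron. Section 5 gives the lower bounds. All proofs are in the Supplementary Material that follows the conclusion.

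## 2. The model.

### 2.1. *Notation.*

There are $P$ LFPs, decomposed on the scales $0,\dots,J$, and a finite but arbitrary number of neurons. A *node* $v$ is either a spike variable $Y_v=S^i_t\in\{0,1\}$ or a wavelet coefficient $Y_v=W^p_{j,k}$. We write $\mathcal S$ and $\mathcal W$ for the two sets of nodes. A block consists of $2^J$ time steps, and $v+b$ is the translate of $v$ by $b$ blocks.

Each node has a known *nominal date* $t(v)$. This is the time bin of the spike, or the left end of the support of the wavelet. It also has an unknown *true date* $\tau(v)\in\mathbb Z$, with

$$|\tau(v)-t(v)|\le D,\qquad \tau(v+b)=\tau(v)+b2^J .$$

Coefficients act through known bounded measurable masks $\kappa=(\kappa_1,\dots,\kappa_R)$. We assume that no nontrivial linear combination of them is almost everywhere constant.

DEFINITION 2.1 (Masks). The masks are *saturating* if they are constant on a half-line $[x_0,\infty)$. They are *kinked* if they are 1-Lipschitz and piecewise linear with finitely many knots.

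Kinked masks are saturating, since they are bounded. Their vectors of slope jumps are linearly independent. We can therefore fix knots $c_1,\dots,c_R$ such that the matrix

$$\Delta_{rq}=\kappa_q'(c_r+)-\kappa_q'(c_r-)$$

is invertible. The clipped identity and the clipped power and phase masks of [22] are all combinations of two kinked masks.

### 2.2. *Evolution of the network.*

The drive of node $v$ is

$$\lambda_v=\mu_v+\sum_{h\in\mathcal S}a_{hv}Y_h+\sum_{u\in\mathcal W}a_{uv}\cdot\kappa(Y_u), \tag{1}$$

where $a_{hv}\in\mathbb R$, $a_{uv}\in\mathbb R^R$, and $a_{wv}=0$ unless $\tau(w)<\tau(v)$. Then

$$Y_v=\mathbb 1_{U_v\le\lambda_v}\quad(v\in\mathcal S),\qquad Y_v=\lambda_v+\sigma_v\xi_v\quad(v\in\mathcal W). \tag{2}$$

The *innovations* $U_v$ (uniform on $[0,1]$) and $\xi_v$ (standard Gaussian) are independent. The weights and the $\sigma_v$ are invariant under translation by blocks. The equations hold from some date preceding the recording.

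The *inputs* $\mu_v$ are unobserved random variables. The inputs and the initial values are jointly independent of the innovations. Their dependence across nodes and over time is arbitrary.

DEFINITION 2.2 (The class $\mathcal M$). Fix $B\ge4$ and $0<\epsilon\le1/4$. A network belongs to $\mathcal M$ if:

1. $\sum_w|a_{wv}|_1\le B$ for every node $v$;
2. for $v\in\mathcal S$, $\epsilon\le\lambda_v\le1-\epsilon$ whatever the values of the other nodes;
3. for $v\in\mathcal W$, $1/B\le\sigma_v\le B$ and $\mathbb E\exp(\mu_v^2/B^2)\le2$.

We observe all coefficients and some of the neurons on $N$ blocks, plus a fixed margin. The equations of [22] with bounded masks correspond to $\tau=t$, constant inputs and no hidden neuron.

EXAMPLE (A reversed arrow). Let the $S_t$ be i.i.d. Bernoulli with parameter $\nu$, and let the LFP be $aS_{t-1}$ plus standard Gaussian white noise. In an orthonormal wavelet basis,

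$$W_{j,k}=a\sum_t\phi_{j,k}(t)S_{t-1}+\xi_{j,k}.$$

This is a network (1)–(2) whose true dates are the right ends of the supports. All its arrows go from the neuron to the rhythms.

For $t$ strictly inside the support, the left-end convention puts $W_{j,k}$ in the past of $S_t$, and

$$\operatorname{Cov}(S_t,W_{j,k})=a\nu(1-\nu)\phi_{j,k}(t+1).$$

The rhythms thus Granger-cause a neuron that ignores them. For a Haar wavelet of length $n$, this affects $n-2$ of the $n$ spike variables entering the coefficient. Moving the stamps to the right ends would instead reverse the phase locking example of [22], where spikes inside the support respond to the coefficient.

### 2.3. *Causal effects.*

There is an arrow $w\to v$ when $a_{wv}\ne0$. Paths, ancestors and descendants refer to these arrows.

DEFINITION 2.3 (Effect). For $w\neq v$, the effect $\theta_{wv}$ is the sum of the products of the weights along all directed paths from $w$ to $v$ whose intermediate nodes are spike variables, recorded or not. The direct arrow is one such path. We set $\theta_{vv}=1$.

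Equation (1) is linear in the spikes. Hence, if an experimenter set $Y_u=x$ and held fixed the other coefficients that precede $v$, the mean of $Y_v$ would be a constant plus $\theta_{uv}\cdot\kappa(x)$.

Throughout, $L$ is a fixed maximal lag. Constants $C,c>0$ depend only on $P,J,D,L,B,\epsilon$ and the masks. They never depend on the number of neurons. We write $Z_N=O_P(r_N)$ if, for every $\alpha>0$, there are such constants $C,N_0$, also depending on $\alpha$, for which $\mathbb P(|Z_N|>Cr_N)\le\alpha$ for all $N\ge N_0$ and **all** networks under consideration. Finally,

$$\delta_N=\frac{(\log N)^{3/4}}{\sqrt N},\qquad \omega=2B\sqrt{\log N},\qquad \mathbb A[Z]=\frac1N\sum_{b=1}^NZ_b,$$

where $Z_b$ is the statistic $Z$ with all its nodes translated by $b$ blocks.

## 3. Arrows that leave a rhythm.

### 3.1. *Oscillating instruments.*

Suppose that the masks are kinked, and put

$$K(x)=\cos(3x)\Big(\frac{\sin x}{x}\Big)^2,\qquad g_r(x)=\omega^2K''\big(\omega(x-c_r)\big).$$

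These functions oscillate in the value of a coefficient, not in time. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density.

LEMMA 3.1. *Let $X\sim\mathcal N(\lambda,\sigma^2)$ with $\lambda\in\mathbb R$ and $1/B\le\sigma\le B$.*

*(i) $|\mathbb Eg_r(X)|\le C/N$, $\ \mathbb Eg_r(X)^2\le C\omega^3$ and $\|g_r\|_\infty\le25\omega^2$.*

*(ii) If $f$ is 1-Lipschitz and $|f|\le1$, then $|\mathbb Eg_r(X)f(X)|\le C$.*

*(iii) If $f$ is continuous, and twice differentiable away from the knots with $|f|,|f'|,|f''|\le1$, then*

$$\Big|\mathbb Eg_r(X)f(X)-\varphi_\sigma(c_r-\lambda)\big(f'(c_r+)-f'(c_r-)\big)\Big|\le C/\omega .$$

The bounds are uniform in $\lambda$, which contains all the causes of the coefficient. Part (i) removes them, whether recorded or hidden. Part (iii) keeps the effects.

### 3.2. *Estimator and rate.*

Fix a recorded target $v$, either a spike variable or a coefficient. Let

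$$\mathcal U(v,L)=\{u\in\mathcal W\setminus\{v\}:\ |t(u)-t(v)|\le L+2D\}.$$

This window extends on both sides of the target. Define $(\hat\theta_{uv})_{u\in\mathcal U(v,L)}$ by the square linear system

$$\mathbb A\Big[g_r(Y_u)\Big(Y_v-\sum_{u'\in\mathcal U(v,L)}\hat\theta_{u'v}\cdot\kappa(Y_{u'})\Big)\Big]=0,\qquad u\in\mathcal U(v,L),\ r\le R. \tag{3}$$

Here and below, an estimator is set to 0 when it is not well defined.

THEOREM 3.2. *Let the masks be kinked. Over $\mathcal M$, for every coefficient $u\neq v$ with $|t(u)-t(v)|\le L$,*

$$|\hat\theta_{uv}-\theta_{uv}|=O_P(\delta_N).$$

*If $M$ neurons are recorded and $\delta_N\sqrt{\log(2M)}\le1$, the maximum of these errors over all their spike variables $v$ in one block is $O_P\big(\delta_N\sqrt{\log(2M)}\big)$.*

The estimator is not told whether $u$ precedes $v$. If $u$ is an effect of $v$, or only shares causes with it, then $\theta_{uv}=0$ and the estimate is of order $\delta_N$. In the example of Section 2, every estimated effect of a rhythm on the neuron therefore tends to zero. Thresholding finds and orients all effects that exceed a large multiple of the error bound.

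Note also that no neuron other than the target enters (3).

### 3.3. *General saturating masks.*

A kink is not essential. Regard $\mathbb H=L^2([\omega,2\omega],ds/\omega;\mathbb C)$ as a real Hilbert space. Define $G_{uu'}:\mathbb R^R\to\mathbb H$ and $z_u\in\mathbb H$ by

$$(G_{uu'}\mathbf c)(s)=\mathbb A\big[e^{isY_u}\,\mathbf c\cdot\kappa(Y_{u'})\big],\qquad z_u(s)=\mathbb A\big[e^{isY_u}Y_v\big].$$

Let $\tilde\theta$ solve

$$G_{uu}^*\Big(z_u-\sum_{u'\in\mathcal U(v,L)}G_{uu'}\tilde\theta_{u'v}\Big)=0,\qquad u\in\mathcal U(v,L). \tag{4}$$

THEOREM 3.3. *Let the masks be saturating. For every $\alpha>0$ there are $C,N_0$ such that, for every network in $\mathcal M$ and $N\ge N_0$, with probability at least $1-\alpha$,*

$$|\tilde\theta_{uv}-\theta_{uv}|\le N^{-1/2}e^{C\sqrt{\log N}}$$

*for all coefficients $u\ne v$ with $|t(u)-t(v)|\le L$.*

The masks may here be infinitely differentiable, or discontinuous. The theorem rests on an uncertainty principle: a nonzero function that vanishes on a half-line cannot have the Fourier decay of a Gaussian convolution.

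## 4. Arrows that leave a neuron.

A binary variable has no oscillating functions, so other arguments are needed.

### 4.1. *From a neuron to a rhythm.*

Let $h$ be a recorded spike variable and $v$ a coefficient, with $|t(h)-t(v)|\le L$. If $h$ responds to $v$, or only shares causes with it, the odds of a spike stay bounded when $Y_v$ is large. If $h$ acts on $v$, they do not. This suggests

$$\hat a_{hv}=\frac1z\log\frac{\mathbb A[e^{zY_v}Y_h]}{\mathbb A[e^{zY_v}(1-Y_h)]},\qquad z=\frac{\sqrt{\log N}}{4B}.$$

Let $\beta$ be the sum of $|a_{hw}|$ over the coefficients $w\neq v$ that are ancestors of $v$. In particular, $\beta=0$ if no other rhythm relays the spike to $v$.

THEOREM 4.1. *Over the networks of $\mathcal M$ with $\sum_w|a_{hw}|\le B$,*

$$|\hat a_{hv}-a_{hv}|=O_P\big((\log N)^{-1/2}+\beta(\log N)^{-1/4}\big).$$

The direct weight is thus identifiable from the two variables alone, without their order.

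### 4.2. *Neurons locked to a rhythm.*

A rhythm that changes the firing probability of a neuron also changes the variance of its spikes. This change can be followed downstream.

DEFINITION 4.2 (Locking). Let the masks be kinked and $\gamma>0$. A spike variable $h$ is *$\gamma$-locked* to a coefficient $u$ at the knot $c_r$ if:

1. the arrow $u\to h$ is the only directed path from $u$ to $h$;
2. the slope of $a_{uh}\cdot\kappa$ jumps by at least $\gamma$ in absolute value at $c_r$;
3. $\lambda_h\le1/2-\gamma$ whatever the values of the other nodes.

Let $h$ and $v\notin\{u,h\}$ be recorded, with nominal dates within $L$ of $t(u)$. For $w\in\{h,v\}$, solve (3) with target $w$ and with $L+2D$ in place of $L$. Then set

$$\hat e_w=Y_w-\sum_{u'\in\mathcal U(w,L)}\hat\theta_{u'w}\cdot\kappa(Y_{u'}),\qquad \hat\theta_{hv}=\frac{\mathbb A[g_r(Y_u)\hat e_h\hat e_v]}{\mathbb A[g_r(Y_u)\hat e_h^2]}.$$

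THEOREM 4.3. *Over the networks of $\mathcal M$ in which $h$ is $\gamma$-locked to $u$ at $c_r$,*

$$|\hat\theta_{hv}-\theta_{hv}|=O_P(\delta_N),$$

*with constants that also depend on $\gamma$.*

The target may be a spike variable or a coefficient. The coefficient $u$ may also act on it directly or through hidden neurons, so the usual exclusion restriction on an instrument is not needed. Condition 1 is a real restriction: $u$ must not reach $h$ through any other node, including earlier spikes of the same neuron.

## 5. Lower bounds.

THEOREM 5.1. *Let $w,v$ be nodes with $t(w)<t(v)$ that are not translates of each other. For $N$ large, there are two networks in $\mathcal M$, both with $\tau=t$ and no hidden neuron, with the following properties. The first has no arrow. The second has only the arrows $w+b\to v+b$, with a weight of size $a$. The two laws of the data are at total variation distance at most $1/2$. One can take:*

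*(i) $a=c\,\delta_N$, if $w$ is a coefficient and the masks are kinked;*

*(ii) $a=c\,(\log N)^{-1/2}$, if $w$ is a spike variable and $v$ a coefficient;*

*(iii) $a=1/4$, if both are spike variables. In this case the two laws are equal.*

Under one of the two networks, any estimator of the weight errs by at least $a/2$ with probability at least $1/4$. Hence the rate $\delta_N$ of Theorem 3.2 is minimax, including its logarithmic factor. So is the rate of Theorem 4.1 when $\beta=0$.

For a weak arrow of size $a$, the necessary and sufficient number of blocks in these two settings is

$$N\asymp a^{-2}\log^{3/2}(1/a)\quad\text{(leaving a rhythm)},\qquad \log N\asymp a^{-2}\quad\text{(from a neuron to a rhythm)}.$$

The lower bounds use only common inputs. Once these are allowed, unknown dates and hidden neurons change only the constants.

## 6. Conclusion.

In the model studied here, the Gaussian innovation of a rhythm acts as a randomized experiment. It orients and measures the effects of the rhythm despite uncertain dates, hidden neurons and common inputs. In the worst case, spikes offer much less. The arrows of a heterogeneous connectivity graph therefore differ greatly in how much data they need. A rhythm can also reveal interactions between neurons, which are not identifiable in general.

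Our results have limits. They use exactly observed coefficients, Gaussian innovations and known masks. An unrecorded LFP is covered only as an input, that is, if it does not respond to the network. The constants are not optimized and may grow exponentially with the window. They are also large when a knot is rarely visited. We have not tested the estimators on data. The exact rate in Theorem 4.1 when $\beta>0$ remains open, as does the effect of measurement noise.

## SUPPLEMENTARY MATERIAL: PROOFS

Order the nodes by true date, breaking ties in a way that is invariant under block translations. Write $\prec$ for this order. Let $\mathcal F_{v-}$ be generated by the inputs, the initial values and the innovations of the nodes $w\prec v$. The variables $\eta_v=Y_v-\lambda_v$ are martingale differences along $\prec$. Put

$$\mathbb A_u[Z]=\frac1N\sum_{b=1}^N\mathbb E[Z_b\mid\mathcal F_{(u+b)-}].$$

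The paths of length $k$ ending at $v$ have total absolute weight at most $B^k$, and every arrow increases the true date. Hence

$$\sum_{w:\ \tau(w)\ge\tau(v)-n}|\theta_{wv}|_1\le\sum_{k=0}^nB^k. \tag{5}$$

### A.1. *Proof of Lemma 3.1.*

The function $(\sin x/x)^2$ is the characteristic function of a law on $[-2,2]$. So $K$ is the characteristic function of a law $\pi$ on $\{1\le|s|\le5\}$, and

$$g_r(x)=-\omega^2\int s^2e^{is\omega(x-c_r)}\pi(ds).$$

This gives $\|g_r\|_\infty\le25\omega^2$ and

$$|\mathbb Eg_r(X)|\le25\omega^2e^{-\omega^2/(2B^2)}=25\omega^2N^{-2}.$$

The functions $K,K',K''$ are $O(1/(1+x^2))$. In particular $\mathbb Eg_r(X)^2\le\|\varphi_\sigma\|_\infty\omega^3\|K''\|_2^2$, which completes (i).

Let $k(x)=K(\omega(x-c_r))$ and $\psi(x)=f(x)\varphi_\sigma(x-\lambda)$. Then

$$\mathbb Eg_r(X)f(X)=\int k''\psi=-\int k'\psi'.$$

Since $\|k'\|_1=\|K'\|_1$ and $\|\psi'\|_\infty\le C$, (ii) follows.

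For (iii), a second integration by parts gives

$$\int k''\psi=\sum_{x\text{ knot}}k(x)\big(\psi'(x+)-\psi'(x-)\big)+\int k\psi''.$$

Here $k(c_r)=1$, $|k|\le C/\omega^2$ at the other knots, and $\|k\|_1\le C/\omega$. ∎

### A.2. *Three lemmas.*

The first lemma eliminates the neurons.

LEMMA A.1. *Let $u\ne v$ be a coefficient. Let $\mathcal U\subset\mathcal W\setminus\{v\}$ be finite and contain every coefficient $u'$ with $u\preceq u'\prec v$. Put $e_v=Y_v-\sum_{u'\in\mathcal U}\theta_{u'v}\cdot\kappa(Y_{u'})$ and $H_v=\mathbb E[e_v\mid\mathcal F_{u-}]$. Then*

$$e_v=H_v+\sum_{w\in\mathcal S\cup\{v\},\ w\succ u}\theta_{wv}\eta_w. \tag{6}$$

*Consequently, for every bounded $g$,*

$$\mathbb E[g(Y_u)e_v\mid\mathcal F_{u-}]=H_v\,\mathbb E[g(Y_u)\mid\mathcal F_{u-}]. \tag{7}$$

*Proof.* If $v\prec u$, then $e_v$ is $\mathcal F_{u-}$-measurable and the sum vanishes.

Otherwise, write $Y_v=\lambda_v+\eta_v$. Replace each spike variable $Y_h$ with $h\succ u$ by $\lambda_h+\eta_h$, from the latest to the earliest. By Definition 2.3, $\eta_h$ receives the weight $\theta_{hv}$, and $\kappa(Y_{u'})$ receives the weight $\theta_{u'v}$ for $u'\succeq u$. All remaining terms are $\mathcal F_{u-}$-measurable. This gives (6).

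For $w\succ u$, $g(Y_u)$ is $\mathcal F_{w-}$-measurable, so $g(Y_u)\eta_w$ has conditional mean zero. This gives (7). ∎

Fix the target $v$. A *local statistic* is a sum of boundedly many products $F_1F_2$, with bounded deterministic weights. Here $F_1$ is 1, a spike variable or a mask of a coefficient, and $F_2$ is of the same kind or equals $Y_v$. All nodes involved lie at bounded distance from $v$.

Put $Q=1$ if $v\in\mathcal S$, and $Q=1+|\mu_v|+|\xi_v|$ otherwise. Then $\mathbb EQ^2\le C$, and every local statistic satisfies $|F|\le CQ$.

LEMMA A.2. *Let $F$ be a local statistic and $u\neq v$ a coefficient at bounded distance from $v$.*

*(a) For bounded $g$, with the supremum taken over the laws of $X$ in Lemma 3.1,*

$$\mathbb E\big|\mathbb A[g(Y_u)F]-\mathbb A_u[g(Y_u)F]\big|^2\le\frac CN\sup\mathbb E|g(X)|^2 .$$

*(b) If the masks are kinked, $|\mathbb E[g_r(Y_u)F\mid\mathcal F_{u-}]|\le C\,\mathbb E[Q\mid\mathcal F_{u-}]$. In particular $\mathbb A[g_r(Y_u)F]=O_P(1)$.*

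*Proof.* (a) Let $Z=g(Y_u)F$ and $D_b=Z_b-\mathbb E[Z_b\mid\mathcal F_{(u+b)-}]$. There is a constant $b_0$ such that $D_b$ is $\mathcal F_{(u+b')-}$-measurable for $b'\ge b+b_0$. Such $D_b$ and $D_{b'}$ are orthogonal. Since $\xi_u$ is independent of $(\lambda_u,Q)$,

$$\mathbb E|D_b|^2\le\mathbb E|Z_b|^2\le C\sup\mathbb E|g(X)|^2.$$

Summing the covariances gives (a).

(b) Let $Y^x_w$ be the value of $w$ when $Y_u$ is replaced by $x$, with the same inputs and innovations. Let $\mathcal H$ be generated by $\mathcal F_{u-}$ and the $\xi_w$, $w\ne u$. If $\tau(w)>\tau(u)$, then (2) gives, for both types of node,

$$\mathbb E\big[|Y_w^x-Y_w^{x'}|\bigm|\mathcal H\big]=\mathbb E\big[|\lambda_w^x-\lambda_w^{x'}|\bigm|\mathcal H\big].$$

The nodes $w\neq u$ with $\tau(w)\le\tau(u)$ do not depend on $x$. By (1) and induction, the last display is at most $B^{\tau(w)-\tau(u)}|x-x'|$.

Therefore $f(x)=\mathbb E[F^x\mid\mathcal H]$ is bounded by $CQ$ and is $CQ$-Lipschitz. Since $F^x$ does not involve $\xi_u$,

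$$\mathbb E[g_r(Y_u)F\mid\mathcal H]=\int g_r(x)f(x)\varphi_{\sigma_u}(x-\lambda_u)\,dx .$$

Lemma 3.1(ii) gives the bound. The last claim follows from it and from (a). ∎

LEMMA A.3. *Let $\Gamma$ have $n\times n$ square blocks, indexed by an ordered set, and let the subscript $+$ denote restriction to a final segment. Suppose that all blocks, and the inverses of the diagonal blocks, have norm at most $\Lambda\ge1$. Suppose that the blocks below the diagonal have norm at most $\delta$. There is $C_n$ such that, if $C_n\Lambda^{2n}\delta\le1$, then $\Gamma$ is invertible and, for every $y$,*

$$|(\Gamma^{-1}y)_+|\le C_n\Lambda^{4n}\big(|y_+|+\delta|y|\big).$$

*Proof.* Let $T$ be the block upper triangular part of $\Gamma$. Back substitution gives $\|T^{-1}\|\le C\Lambda^{2n}$, and shows that $(T^{-1}y)_+$ depends only on $y_+$. A Neumann series gives $\|\Gamma^{-1}-T^{-1}\|\le C\Lambda^{4n}\delta$. ∎

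### A.3. *Proof of Theorem 3.2.*

Order $\mathcal U=\mathcal U(v,L)$ by $\prec$. This order is used only in the proof. Define $e_v$ as in Lemma A.1; by (5), it is a local statistic. System (3) reads $\Gamma(\hat\theta-\theta)=y$, where

$$\Gamma_{(u,r),(u',q)}=\mathbb A[g_r(Y_u)\kappa_q(Y_{u'})],\qquad y_{u,r}=\mathbb A[g_r(Y_u)e_v].$$

By Lemmas 3.1(i) and A.2, all these entries are $O_P(1)$, and replacing $\mathbb A$ by $\mathbb A_u$ changes them by $O_P(\delta_N)$.

*Below the diagonal.* If $u'\prec u$, then $\kappa_q(Y_{u'})$ is $\mathcal F_{u-}$-measurable. Lemma 3.1(i) shows that the entry is $O_P(\delta_N)$.

*On the diagonal.* By Lemma 3.1(iii),

$$\Gamma_{(u,r),(u,q)}=p_{u,r}\Delta_{rq}+O_P(1/\omega),\qquad p_{u,r}=\mathbb A[\varphi_{\sigma_u}(c_r-\lambda_u)].$$

Jensen's inequality gives

$$p_{u,r}\ge c\exp\big(-\tfrac12B^2\,\mathbb A[(c_r-\lambda_u)^2]\big).$$

Since $\mathbb E\lambda_u^2\le C$, we obtain

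$$1/p_{u,r}=O_P(1). \tag{8}$$

The diagonal blocks therefore have inverses of norm $O_P(1)$.

*The right-hand side.* Let $\mathcal U_+=\{u\in\mathcal U:\tau(u)\ge t(v)-L-D\}$. This is a final segment, and it contains every $u$ of the statement. If $u\in\mathcal U_+$ and $u\preceq u'\prec v$, then

$$t(v)-L-2D\le t(u')\le t(v)+2D.$$

So Lemma A.1 applies to $u$. By (7) and Lemma 3.1(i), $y_+=O_P(\delta_N)$. Lemma A.3 now gives the first claim.

*All recorded neurons.* The matrix $\Gamma$ and the segment $\mathcal U_+$ depend on a spike target only through its nominal date, which takes $2^J$ values in a block. For such a target, $e_v$ is bounded. The differences $D_b$ of Lemma A.2 are then bounded by $C\omega^2$ and have conditional variance at most $C\omega^3$. They are martingale differences along each residue class modulo $b_0$.

Bernstein's inequality for martingales bounds their average by

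$$C\big(\sqrt{\omega^3x/N}+\omega^2x/N\big)$$

outside an event of probability $Ce^{-x}$. Take $x=\log(CM/\alpha)$ and use a union bound. Then $y_+=O_P(\delta_N\sqrt{\log(2M)})$ and $y=O_P(1)$, simultaneously for all targets. Lemma A.3 concludes. ∎

### A.4. *Proof of Theorem 3.3.*

Constants may depend on $\alpha$. System (4) reads $\Gamma(\tilde\theta-\theta)=y$, where

$$\Gamma_{uu'}=G_{uu}^*G_{uu'},\qquad y_u=G_{uu}^*\big(s\mapsto\mathbb A[e^{isY_u}e_v]\big).$$

The operators $G_{uu'}$ have norm at most $C$, and $y=O_P(1)$. For $s\ge\omega$,

$$|\mathbb E[e^{isY_u}\mid\mathcal F_{u-}]|\le N^{-2}. \tag{9}$$

Integrate Lemma A.2(a) over $s$. With (7) and (9), this shows that $y_+$ and the blocks below the diagonal are $O_P(N^{-1/2})$. By Lemma A.3, it remains to prove that, with the required probability,

$$\|G_{uu}\mathbf c\|_{\mathbb H}\ge e^{-C\omega}\quad\text{for all unit vectors }\mathbf c. \tag{10}$$

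Let $\pi$ be the empirical law of the $\lambda_{u+b}$, and put

$$\psi=(\varphi_{\sigma_u}*\pi)\ \mathbf c\cdot\big(\kappa-\kappa(x_0)\big),\qquad \Psi(\zeta)=\int_{-\infty}^{x_0}e^{i\zeta(x-x_0)}\psi(x)\,dx .$$

The function $\psi$ vanishes on $[x_0,\infty)$. By Lemma A.2(a) and (9),

$$\|G_{uu}\mathbf c\|_{\mathbb H}=\|\Psi\|_{\mathbb H}+O_P(N^{-1/2}),$$

uniformly in $\mathbf c$. Moreover $\Psi$ is analytic in the lower half-plane, continuous up to the boundary, and bounded there by a constant $C_1$.

By Markov's inequality, we may assume that $\pi$ has second moment at most $C$. The triples $(\mathbf c,\sigma_u,\pi)$ then range over a compact set, for the weak topology on $\pi$. On this set, $\psi$ is a continuous $L^1$-valued function that never equals zero. By uniqueness of Laplace transforms and compactness,

$$\max_{1\le\rho\le2}|\Psi(-i\rho)|\ge c.$$

For a maximizing $\rho$, the Poisson–Jensen inequality for bounded analytic functions [9, Chapter II] gives

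$$\log\frac c{C_1}\le\int_{\mathbb R}\mathsf P_\rho(s)\log\frac{|\Psi(s)|}{C_1}\,ds,$$

where $\mathsf P_\rho$ is the Cauchy density of scale $\rho$. The integrand is nonpositive, and $\mathsf P_\rho\ge c/\omega^2$ on $[\omega,2\omega]$. Hence

$$\frac1\omega\int_\omega^{2\omega}\log|\Psi|\ge-C\omega.$$

Jensen's inequality yields $\|\Psi\|_{\mathbb H}\ge e^{-C\omega}$. This dominates $N^{-1/2}$, which proves (10). ∎

### A.5. *Proof of Theorem 4.1.*

Let $\mathcal G=\mathcal F_{w_0-}$, where $w_0$ is the earlier of $h$ and $v$. For $s\in\{0,1\}$, put $A_s=\mathbb E[e^{zY_v}\mathbb 1_{Y_h=s}\mid\mathcal G]$. We first show that

$$\big|\log(A_1/A_0)-za_{hv}\big|\le C(1+\beta\sqrt z). \tag{11}$$

If $v\prec h$, then $a_{hv}=0$. Conditioning on $\mathcal F_{h-}$ gives $\epsilon\le A_1/A_0\le1/\epsilon$, and (11) follows.

If $h\prec v$, write $Y_v=\mu_v+a_{hv}Y_h+V+\sigma_v\xi_v$, where $|V|\le C_0$. Let $\mathbb P_s$ be the law, given $\mathcal G$ and $Y_h=s$, of the ancestors of $v$ lying strictly between $h$ and $v$. Then

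$$A_s=\mathbb P(Y_h=s\mid\mathcal G)\ e^{z\mu_v+za_{hv}s+z^2\sigma_v^2/2}\ \mathbb E_se^{zV}.$$

The log-likelihood ratio of $\mathbb P_s$ to $\mathbb P_{1-s}$ is a sum over the children $w$ of $h$ among these ancestors. A spike variable contributes at most $|a_{hw}|/\epsilon$. Under $\mathbb P_s$, a coefficient contributes

$$\pm a_{hw}\xi_w/\sigma_w+a_{hw}^2/(2\sigma_w^2).$$

The log-likelihood ratio is thus at most $C+\zeta$, where $\zeta$ is centered Gaussian with standard deviation at most $B\beta$. With $x=2B\beta\sqrt{C_0z}$, we have $\mathbb P_s(\zeta>x)\le e^{-2C_0z}$. Therefore

$$\mathbb E_se^{zV}\le e^{C+x}\,\mathbb E_{1-s}e^{zV}+e^{-C_0z}\le(e^{C+x}+1)\,\mathbb E_{1-s}e^{zV}.$$

Using this for both values of $s$ proves (11).

Since (11) holds in every block, it also holds for $\mathbb A[A_1]/\mathbb A[A_0]$. It remains to compare $\mathbb A[A_s]$ with its empirical version.

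From $2z\mu_v\le z^2B^2+\mu_v^2/B^2$, we get

$$\mathbb Ee^{2zY_v}\le2e^{Cz+3z^2B^2}=2e^{Cz}N^{3/16}.$$

The orthogonality argument of Lemma A.2(a) then gives

$$\mathbb A[e^{zY_v}\mathbb 1_{Y_h=s}]-\mathbb A[A_s]=O_P(N^{-1/3}).$$

In both orders, $A_s\ge\epsilon e^{z\mu_v-Cz}$. By Jensen's inequality,

$$\mathbb A[A_s]\ge\epsilon\exp\big(z\mathbb A[\mu_v]-Cz\big),$$

where $\mathbb A[\mu_v]=O_P(1)$. As $z=O(\sqrt{\log N})$, the relative error tends to zero in probability, uniformly over the class. Dividing (11) by $z$ concludes. ∎

### A.6. *Proof of Theorem 4.3.*

Write $g=g_r(Y_u)$. Let $e_h,e_v$ be the residuals computed with the true effects. By Theorem 3.2 and Lemma A.2(b), replacing $\hat e$ by $e$ changes the numerator and the denominator of $\hat\theta_{hv}$ by $O_P(\delta_N)$.

The windows $\mathcal U(h,L)$ and $\mathcal U(v,L)$ satisfy the hypothesis of Lemma A.1 for $u$. Multiply the two expansions (6). Products of distinct martingale differences have conditional mean zero, so

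$$\mathbb E[g\,e_he_v\mid\mathcal F_{u-}]=H_hH_v\,\mathbb E[g\mid\mathcal F_{u-}]+\sum_{w\in\mathcal S,\ w\succ u}\theta_{wh}\theta_{wv}d_w,$$

where $d_w=\mathbb E[g\,\lambda_w(1-\lambda_w)\mid\mathcal F_{u-}]$.

Suppose that $w\ne h$ and $\theta_{wh}\neq0$. Then $w$ is an ancestor of $h$, so by condition 1 it is not a descendant of $u$. Thus $\lambda_w$ does not involve $\xi_u$, and $|d_w|\le C/N$ by Lemma 3.1(i). The same computation applies to $e_h^2$. With (5) and Lemma A.2(a), we obtain

$$\mathbb A[g\,e_he_v]=\theta_{hv}\,\mathbb A[d_h]+O_P(\delta_N),\qquad\mathbb A[g\,e_h^2]=\mathbb A[d_h]+O_P(\delta_N). \tag{12}$$

Again by condition 1, $\lambda_h=\ell(Y_u)$, where $\ell(x)=\ell_0+a_{uh}\cdot\kappa(x)$ and $\ell_0$ does not involve $\xi_u$. The slope jump of $\ell(1-\ell)$ at $c_r$ equals that of $\ell$ multiplied by $1-2\ell(c_r)$. By conditions 2 and 3, it has a deterministic sign and absolute value at least $2\gamma^2$.

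Apply Lemma 3.1(iii) conditionally on $\mathcal F_{u-}$ and $\ell_0$. This gives

$$|\mathbb A[d_h]|\ge2\gamma^2p_{u,r}-C/\omega.$$

By (8), $1/\mathbb A[d_h]=O_P(1)$. Dividing the two relations in (12) concludes. ∎

### A.7. *Proof of Theorem 5.1.*

Take all $\sigma$'s equal to 1, and make the pairs $(Y_{w+b},Y_{v+b})$ i.i.d. over $b$. Every other spike variable has drive $1/2$, and every other coefficient has drive 0. For large $N$, at most $2N$ pairs meet the data. It suffices to compare the laws of one pair.

*(i)* In both networks, let $\mu=\mu_w$ be standard Gaussian and put $X=Y_w$. Let $\lambda_0=1/2$ if $v\in\mathcal S$, and $\lambda_0=0$ otherwise.

In the network with an arrow, $\lambda_v=\lambda_0+a\kappa_1(X)$, where $a\|\kappa_1\|_\infty\le1/4$. In the other, $\lambda_v=\mu_v=\lambda_0+T$, where $T$ is a function of $\mu$ that we now construct.

Let $\mathsf H_j$ be the orthonormal Hermite polynomials, and write $\kappa_1(\sqrt2x)=\sum_js_j\mathsf H_j(x)$. We claim that

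$$\sum_{j>k}s_j^2\le Ck^{-3/2}. \tag{13}$$

The derivative $f$ of this function is a step function, with Hermite coefficients $f_j=\sqrt{j+1}\,s_{j+1}$. For standard Gaussians $Z,Z'$ with correlation $\varrho=1-1/k$,

$$\sum_j(1-\varrho^j)f_j^2=\tfrac12\mathbb E\big(f(Z)-f(Z')\big)^2\le C\sqrt{1-\varrho}.$$

Indeed, $Z+Z'$ and $Z-Z'$ are independent, so a given point separates $Z$ from $Z'$ with probability at most $C\sqrt{1-\varrho}$. Hence $\sum_{j\ge k}f_j^2\le Ck^{-1/2}$, which gives (13).

Put $q=\sum_{j\le k}2^{j/2}s_j\mathsf H_j$. The variables $\mu$ and $X/\sqrt2$ have correlation $2^{-1/2}$, so

$$\mathbb E[q(\mu)\mid X]=\sum_{j\le k}s_j\mathsf H_j(X/\sqrt2).$$

Hypercontractivity states that $\|q\|_4\le3^{k/2}\|q\|_2$ for Gaussian polynomials of degree $k$ [17]. Thus $\mathbb Eq(\mu)^4\le C36^k$.

Let $T$ be $aq(\mu)$ clipped to $[-1/4,1/4]$. Then $|T-aq(\mu)|\le4a^2q(\mu)^2$. With $V=T-a\kappa_1(X)$, we have $|V|\le1/2$ and

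$$\mathbb E\big(\mathbb E[V\mid X]\big)^2+\mathbb EV^4\le C\big(a^2k^{-3/2}+a^436^k\big). \tag{14}$$

Given $X$, consider the $\chi^2$ divergence of the law of $Y_v$ without the arrow from its law with the arrow. If $v\in\mathcal S$, it is at most $C(\mathbb E[V\mid X])^2$. If $v\in\mathcal W$, let $V'$ be a conditionally independent copy of $V$. The divergence is then

$$\mathbb E[e^{VV'}\mid X]-1\le(\mathbb E[V\mid X])^2+\mathbb E[V^4\mid X].$$

In both cases, (14) bounds the Kullback–Leibler divergence for one pair, up to a constant.

Choose $k=\lfloor\frac14\log(1/a)\rfloor$, so that $36^k\le1/a$. The divergence for $2N$ pairs is at most

$$CNa^2\big(\log(1/a)\big)^{-3/2}.$$

For $a=c\delta_N$, this is at most $Cc^2$. Pinsker's inequality concludes when $c$ is small.

*(ii)* In the network with an arrow, let $\lambda_w=1/2$, $\mu_v\sim\mathcal N(0,1)$ and $a_{wv}=a\le1$. Put $Z=\mu_v+aY_w$. The log-odds of $Y_w=1$ given $Z$ are $aZ-a^2/2$.

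In the network without an arrow, give $\mu_v$ the law of $Z$. Let the input $\mu_w$ be the probability whose log-odds are $a\mu_v-a^2/2$, clipped to $[1/4,3/4]$. Both networks belong to $\mathcal M$, since $B\ge4$.

The two laws of $(Y_w,\lambda_v)$ differ only through the clipping. Their total variation distance is at most

$$\mathbb P\big(|aZ-a^2/2|>\log3\big)\le2e^{-1/(8a^2)}.$$

For $a=1/(4\sqrt{\log N})$, the distance between the laws of the data is therefore at most $4/N$.

*(iii)* In the network with an arrow, let $\lambda_w=1/2$ and $\lambda_v=3/8+Y_w/4$. In the other, let $\lambda_w=\lambda_v$ be a common input, uniform on $\{1/4,3/4\}$. In both, the two spike variables have means $1/2$ and covariance $1/16$. They thus have the same joint law. ∎
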